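\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\ff}{\mathfrak f}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fr}{\mathfrak r}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\epsilon}
\newcommand{\ppar}{p_{\parallel}}
\newcommand{\Ppar}{P_{\parallel}}
\newcommand{\scpr}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\Var}{Var}
\title[HMC for Light Tails]{HMC for Light Tails, the Spectrum of the Exact Algorithm}
\author{Claude}
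\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
We study the operator of Hamiltonian Monte Carlo, with exact motion, Gaussian momenta and a fixed integration time, for potentials growing faster than quadratically. For polynomials of degree at least four with a generic convex leading form, in any dimension, and for the $\phi^4$ model on any finite lattice, the spectrum is the whole interval $[-1,1]$, whatever the time. On the line, for regular even convex potentials, the spectral gap returns exactly when the potential grows at least exponentially. For the potential $|q|^\alpha$, $\alpha>2$, the error after $k$ steps is $\exp(-\Theta(k^{\alpha/(\alpha+2)}))$.
\end{abstract}
\maketitle

\section{Introduction}
\subsection*{Is a steeper potential an easier one?}
Ghosh, Lu and Nowicki~\cite{GLN} treat one step of Hamiltonian Monte Carlo (HMC) as a linear operator $\cT$ on densities. They obtain compactness, and hence a spectral gap, for short integration times when the Hessian of the potential $\cU$ is bounded from below \emph{and from above} by positive constants. The upper bound looks technical. A steeper potential only concentrates the target, and the motion is exact, so there is no integrator to become unstable.

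We ask what the spectrum of $\cT$ becomes without that bound. The answer is not monotone in the steepness. The discrete spectrum for $\cU=q^2$ turns into the whole interval $[-1,1]$ for $q^2+q^4$. The gap comes back for $\cosh q$, and compactness comes back for $e^{q^2}$.

\subsection*{The algorithm and what is known}
HMC~\cite{DKPR} samples from a density proportional to $\ff=e^{-\cU}$ on $\R^d$. At a position $q$ it draws a momentum $p$ from the standard Gaussian density $\fg$. It follows the flow of $\cH(q,p)=\cU(q)+|p|^2/2$ for a time $t$, arrives at $(Q,P)=H(q,p)$, and keeps $Q$. The spectral study of this chain goes back to work in molecular dynamics~\cite{SFHD}.

Like~\cite{GLN}, the coupling proofs of geometric convergence at a fixed time~\cite{MS,CV,BEZ} assume a bounded Hessian. For tails lighter than Gaussian, Livingstone, Betancourt, Byrne and Girolami~\cite{LBBG} show that the \emph{leap-frog} algorithm is not geometrically ergodic, because the integrator is unstable. For such tails and \emph{exact} motion, the results we know are positive and let the time vary. It depends on the position in the one-dimensional examples of~\cite{LBBG}, and it is exponentially distributed in~\cite{BS}. In lattice field theory an additional radial move is used to guarantee a geometric rate~\cite{Ost}. Resonance of a fixed time with a Gaussian target is classical~\cite{Mac}, but there it destroys the gap only for a discrete set of times.

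Our negative result concerns the exact motion and holds for every time. Its closest relative is due to Hairer and Mattingly~\cite{HM}, who show that high-energy oscillations destroy the gap of an oscillator chain with heat baths at its ends. There the oscillation survives because the noise does not act on it directly. Here it survives a complete refreshment of all momenta.

\subsection*{The operator on likelihoods}
Let $\nu$ be the probability measure proportional to $\ff(q)\,dq$, and let $\mu=\nu\otimes\fg(p)\,dp$. The operator of~\cite{GLN} is $h\mapsto\int(h\cdot\fg)\circ H\,dp$. On the likelihoods $\phi=h/\ff\in L^2(\nu)$ it reads
\[
\cT\phi(q)=\int\phi(Q(q,p))\,\fg(p)\,dp .
\]
The map $(q,p)\mapsto(Q,-P)$ is an involution preserving $\cH$ and the Lebesgue measure. Thus the pair $(q,Q)$ is exchangeable under $\mu$, and $\cT$ is a self-adjoint contraction. In the absence of a gap we measure the convergence by
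\[
\fr_k=\sup_{|\phi|\le1}\Big\|\cT^k\phi-\int\phi\,d\nu\Big\|_{L^2(\nu)} .
\]
Throughout, $t>0$ is fixed and arbitrary. Positive constants $c,C$ may depend on $\cU$ and $t$ and change from line to line. We write $a\asymp b$ for $cb\le a\le Cb$.

\section{Results}
\subsection*{Full spectrum under polynomial growth}
Let $\cU$ be a polynomial of even degree $m\ge4$ whose leading form $\cU_m$ is positive off the origin. A unit vector $e$ is a \emph{stable axis} if $\nabla\cU_m(e)=\omega e$ and the eigenvalues of $\nabla^2\cU_m(e)$ on $e^\perp$ are $\omega\lambda_j$ with $0<\lambda_j<1$. Here $\omega=m\,\cU_m(e)>0$. Equivalently, $e$ is a nondegenerate local maximum of $\cU_m$ on the sphere at which $\nabla^2\cU_m$ is positive definite.

Lemma~\ref{lem:hill} defines a continuous, strictly increasing rotation angle $\theta:(0,1)\to(0,\pi)$, depending only on $m$. The axis is \emph{nonresonant} if $\theta(\lambda_i)+\theta(\lambda_j)\ne\pi$ for all $i,j$, including $i=j$.

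\begin{thm}\label{thm:poly}
Suppose that $\cU$ as above satisfies one of the following.
\begin{enumerate}
\item[(a)] There is a stable axis, and either it is nonresonant or $\cU$ is even.
\item[(b)] $\cU(q)=\sum_iV_i(q_i)+\sum_{i<j}J_{ij}q_iq_j$, with even polynomials $V_i$ and any real $J_{ij}$.
\item[(c)] $\cU(q)=V(|q|)$, with an even polynomial $V$.
\end{enumerate}
Then for every $t>0$
\[
\spec\cT=[-1,1],\qquad\text{and}\qquad \fr_k\ge\exp\big(-Ck^{m/(m+2)}\big)\quad\text{for large }k .
\]
\end{thm}

\begin{rem}\
\begin{enumerate}
\item Condition (a) holds for an open dense set of convex leading forms, with arbitrary lower-order terms. Indeed, a nonresonant stable axis persists under perturbation. For density, add a small multiple of $|q|^m$ to a convex form and let $e$ maximize the sum on the sphere, so that $0<\lambda_j\le1$. Adding $\eta\scpr qe^m$, $\eta>0$, multiplies every $\lambda_j$ by $\omega/(\omega+m\eta)$. The axis becomes stable, and it is nonresonant for all but finitely many $\eta$.
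\item For $d=1$ condition (a) always holds. Condition (b) includes the $\phi^4$ model on every finite graph. We do not treat the other degenerate or resonant leading forms.
\item A reversible geometrically ergodic chain has a spectral gap~\cite{RR,RT}. So none of these chains is geometrically ergodic.
\end{enumerate}
\end{rem}

\subsection*{Spectral gap under exponential growth}
Let $d=1$. Call $\cU\ge0$ \emph{regularly superquadratic} if it is even, convex, of class $C^2$, vanishes exactly at $0$, and
\begin{equation}\label{eq:reg}
\ell=\frac{\cU\,\cU''}{(\cU')^2}\ \text{ is bounded on }(0,\infty),\qquad \liminf_{q\to\infty}\ell(q)>\frac12 .
\end{equation}
For $|q|^\alpha$ we have $\ell=1-1/\alpha$, so the condition means $\alpha>2$. It also holds for $q^2+q^4$, $\cosh q-1$ and $e^{q^2}-1$.

\begin{thm}\label{thm:line}
Let $\cU$ be regularly superquadratic, and let $\kappa_*=\liminf_{q\to\infty}\cU'(q)/\cU(q)$. For every $t>0$:
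\begin{enumerate}
\item If $\kappa_*=0$, then $\spec\cT=[-1,1]$.
\item If $\kappa_*>0$, then $\cT$ has norm less than $1$ on the functions of mean zero.
\item If $\cT$ is compact, then $\kappa_*=\infty$. For real-analytic $\cU$ the converse holds.
\end{enumerate}
\end{thm}

\subsection*{The rate of convergence without a gap}
Part (2) is a special case of a quantitative form of the strict decrease of the norm used in~\cite{GLN}.

\begin{thm}\label{thm:rate}
Let $\cU$ be regularly superquadratic, and let $w=\min\{1,(\cU'/\cU)^2\}$. For every $t>0$ there is $C$ such that
\begin{equation}\label{eq:poinc}
\inf_{a\in\R}\int(\phi-a)^2\,w\,d\nu\le C\big(\|\phi\|^2-\|\cT\phi\|^2\big),\qquad\phi\in L^2(\nu).
\end{equation}
If moreover $\cU(q)\asymp|q|^\alpha$ at infinity, then $-\log\fr_k\asymp k^{\alpha/(\alpha+2)}$ as $k\to\infty$.
\end{thm}

\begin{rem}\
\begin{enumerate}
\item For $\cU=\sum_i q_i^m$ the operator is a tensor product. Telescoping over the coordinates bounds $\fr_k$ by $d$ times its one-dimensional value. Hence the exponent in Theorem~\ref{thm:poly} is attained in every dimension.
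\item The target $e^{-q^2-q^4}$ satisfies the hypotheses of~\cite[Theorem 2.1]{GLN}, see Lemma~\ref{lem:cover}, and yet $-1\in\spec\cT$. The spectral assertion of that theorem should therefore be read as one about eigenvalues. Its assertion of strong convergence is unaffected.
\end{enumerate}
\end{rem}

\subsection*{How the proofs go}
Far in the tail a fresh momentum is negligible, so each step starts almost at a turning point. The period tends to zero with growing energy. Hence at infinitely many energies the step also ends at a turning point. A unit change of energy shifts the arrival time by about $t/\cU$, and so the final momentum by about $t\,\cU'/\cU$. If this is small, the chain is trapped.

Section~\ref{sec:trap} derives the spectrum from such traps. Sections~\ref{sec:poly} and~\ref{sec:line} construct them. Section~\ref{sec:loss} proves~\eqref{eq:poinc}, which shows that on the line nothing slower occurs. Section~\ref{sec:compact} treats compactness.

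\section{The operator $\cT$ in a trap}\label{sec:trap}
We use the form
\[
\cD(\phi)=\iint(\phi(Q)-\phi(q))^2\,d\mu=2\scpr{\phi}{\phi-\cT\phi}.
\]
Let $s\ge0$ and $\eta_n\to0$. Suppose that for each large $n$ we have a set $B=B^+\sqcup B^-\subset\R^d$, a function $v$ on $B$, a unit vector field $\mathbf n$ on $B$, and a number $Z_n>0$, with $Z_n\to0$. Put $\ppar=\scpr p{\mathbf n(q)}$ and
\[
\Delta(q,p)=\min\big\{1,\ |v(Q)-v(q)+s\ppar+s^2/2|\big\}\ \text{ if }Q\in B,\qquad \Delta=1\ \text{ otherwise}.
\]
These data form a \emph{trap with drift $s$ and accuracy $\eta_n$} if, for every $L$, as $n\to\infty$:
\begin{enumerate}
\item[(T1)] the image of $\nu|_{B^\pm}$ under $v$ has density $Z_n(1+o(1))e^{-v}$, uniformly on $[-L,L]$;
\item[(T2)] $\mu\{q\in B^\pm,\ |v(q)|\le L,\ Q\notin B^\mp\}=o(Z_n)$;
\item[(T3)] $\iint_{q\in B,\,|v(q)|\le L}\Delta^2\,d\mu=O(\eta_n^2Z_n)$.
\end{enumerate}
Implied constants may depend on $s$ and $L$.

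\begin{lem}[Spectrum]\label{lem:spec}
If there is a trap with drift $s$ for every $s>0$, then $\spec\cT=[-1,1]$.
\end{lem}
\begin{proof}
Fix $s>0$. Let $A=B^+\cap\{0\le v\le1\}$ and $\phi_n=1_A/\sqrt{\nu(A)}$. Run the chain $q_{j+1}=Q(q_j,p_j)$ from $\nu(\cdot\,|A)$. By invariance and (T1), the law of $(q_j,p_j)$ is at most $C\mu/Z_n$. Extend $\mathbf n$ to a unit field on $\R^d$. The variables $\gamma_j=\scpr{p_j}{\mathbf n(q_j)}$ are independent standard Gaussians, independent of $q_0$.

By (T2), (T3) and induction on $k$, the chain alternates between $B^+$ and $B^-$ up to time $k$ with probability tending to $1$, and
\[
v(q_k)-v(q_0)+\sum_{j<k}(s\gamma_j+s^2/2)\to0\quad\text{in probability}.
\]
In the induction step we use that $v(q_k)$ is tight and that $L$ is arbitrary.

Let $\cS\chi(v)=\mathbb E\,\chi(v-s\gamma_0-s^2/2)$ on $L^2(\R,e^{-v}dv)$, and let $\chi$ be the normalized indicator of $[0,1]$. Then $\scpr{\phi_n}{\cT^k\phi_n}=\mathbb P(q_k\in A)$ tends to $\scpr\chi{\cS^k\chi}$ for even $k$, and to $0$ for odd $k$. Multiplication by $e^{-v/2}$ followed by the Fourier transform turns $\cS$ into multiplication by
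\[
\mathbb E\exp\big(-(\tfrac12+i\xi)(s\gamma_0+s^2/2)\big)=\exp\big(-\tfrac{s^2}2(\tfrac14+\xi^2)\big).
\]
The transform of $e^{-v/2}\chi$ has no real zeros, so the spectral measure of $\chi$ has support $[0,e^{-s^2/8}]$. By convergence of moments, the spectral measures of $\phi_n$ converge weakly to its symmetrization. They are carried by the closed set $\spec\cT$, which therefore contains $[-e^{-s^2/8},e^{-s^2/8}]$. Let $s\to0$.
\end{proof}

\begin{lem}[Slow convergence]\label{lem:slow}
A trap with drift $0$ gives $\fr_k^2\ge cZ_n(1-C\eta_n^2)^{2k}$ for all $k$ and all large $n$.
\end{lem}
\begin{proof}
Let $\phi=\max\{0,1-|v|\}$ on $B$ and $\phi=0$ elsewhere, and let $\phi_0=\phi-\int\phi\,d\nu$. By (T1), $\|\phi_0\|^2\asymp Z_n$. By exchangeability and (T3),
\[
\cD(\phi_0)\le2\iint_{\phi(q)\ne0}\Delta^2\,d\mu\le C\eta_n^2Z_n .
\]
So the normalized spectral measure of $\phi_0$ has mean at least $1-C\eta_n^2$. Apply Jensen's inequality to its moment of order $2k$.
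\end{proof}

\section{Traps of polynomial potentials}\label{sec:poly}
\subsection*{The rescaled motion}
For small $\delta>0$ put
\[
\eps=\delta^{m/2}\le\delta^2,\qquad x=\delta q,\qquad \xi=\eps p,\qquad \cU^\delta(x)=\delta^m\cU(x/\delta).
\]
The function $\cU^\delta$ is a polynomial in $(\delta,x)$, with $\cU^0=\cU_m$. The motion $H$ becomes the flow $\Phi$ of $\cH^\delta=|\xi|^2/2+\cU^\delta(x)=\eps^2\cH$, taken at the long time $t\delta/\eps$.

In each case we shall use an oscillation with half-period $\tau_\delta$, smooth in $\delta$ up to $\delta=0$, and with force $\omega+O(\delta)$ at its turning points. Given $s\ge0$ and a large $n$, choose $\delta=\delta_n$ by the intermediate value theorem so that
\begin{equation}\label{eq:res}
t\delta/\eps=(2n+1)\tau_\delta+\eps s/\omega .
\end{equation}
Then $\delta_n\asymp n^{-2/(m-2)}$ and $n\eps\asymp\delta$.

We shall also define $B^\pm$, $v$, $\mathbf n$, an energy $E_n=O(\delta^{-m})$, and a transversal coordinate $y$, with $y=0$ in case (c). The transversal energy $\cE$ is then defined by
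\begin{equation}\label{eq:split}
\cH(q,p)=E_n+v(q)+\ppar^2/2+\cE(q,p).
\end{equation}
Write $\rho=2+|y|+|p|$. The aim is to show, for some small $\iota>0$ and all large $n$, that $q\in B$, $|v(q)|\le L$ and $\rho\le\delta^{-\iota}$ imply
\begin{equation}\label{eq:goal}
Q\in B,\qquad \Ppar=\ppar+s+O(\delta\rho^C),\qquad \cE(Q,P)=\cE(q,p)+O(\delta\rho^C).
\end{equation}
In cases (a) and (b) we get $Q\in B^\mp$ for $q\in B^\pm$, and the data have the form
\begin{equation}\label{eq:box}
\begin{gathered}
B^\pm=\{|\scpr xe\mp1|\le\tfrac12,\ |y|\le\delta^{-1/2}\},\qquad \mathbf n=\mp e,\\
v=\cU-E_n-W(y),\qquad \cE=|p_\perp|^2/2+W(y).
\end{gathered}
\end{equation}
Here $W$ is a fixed polynomial growing at least quadratically, and $\perp$ denotes the projection on $e^\perp$.

\subsection*{Motion near a stable axis}
Consider case (a). For $\delta=0$ there is a solution $x=\varphi(\sigma)e$, with $\varphi''=-\omega\varphi^{m-1}$, $\varphi(0)=1$, $\varphi'(0)=0$. Let $\tau$ be its half-period, and let $a=\omega\varphi^{m-2}$. The linearized equation splits into the equations $y''+\lambda ay=0$, with $\lambda=m-1$ along $e$ and $\lambda=\lambda_j$ across it. Their stability for $0<\lambda<1$ is known, see Yoshida~\cite{Yos}. We include a proof of the form we need.

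\begin{lem}\label{lem:hill}
For $0<\lambda<1$ the time-$\tau$ map of $y''+\lambda ay=0$ is
\[
\begin{pmatrix}\cos\theta&b\sin\theta\\-b^{-1}\sin\theta&\cos\theta\end{pmatrix},\qquad b=b(\lambda)>0,\quad\theta=\theta(\lambda)\in(0,\pi),
\]
and $\theta$ is continuous and strictly increasing.
\end{lem}
\begin{proof}
Let $y_1,y_2$ be the solutions with data $(1,0)$ and $(0,1)$. The function $\varphi$ solves the equation with $\lambda=1$ and is positive on $[0,\tau/2)$. By Sturm comparison $y_1>0$ on $[0,\tau/2]$. Hence $y_1'<0$ and $y_2=y_1\int_0 y_1^{-2}>0$ on $(0,\tau/2]$. Integrate
\[
(y_1'y_2'+\lambda ay_1y_2)'=\lambda a'y_1y_2<0
\]
over $(0,\tau/2)$. Since $a(\tau/2)=0$, we get $y_2'(\tau/2)>0$. As $a$ is symmetric about $\tau/2$, the time-$\tau$ map is
\[
\begin{pmatrix}y_1y_2'+y_1'y_2&2y_2y_2'\\2y_1y_1'&y_1y_2'+y_1'y_2\end{pmatrix}\quad\text{evaluated at }\tau/2 .
\]
It has determinant $1$, equal diagonal entries, and off-diagonal entries of the required signs, so it has the stated form. By variation of constants, the derivative of its trace in $\lambda$ is $-\sin\theta\int_0^\tau a\,(by_1^2+b^{-1}y_2^2)<0$.
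\end{proof}

Along $e$ the linearized equation has the solutions $\varphi'$ and $\varphi+(\frac m2-1)\sigma\varphi'$. Its time-$\tau$ map therefore sends $(0,1)$ to $(0,-1)$, and $(1,0)$ to $(-1,(\frac m2-1)\tau\omega)$. Together with the lemma, this shows that $\partial\xi(\tau)/\partial x(0)$ is invertible. The implicit function theorem gives locally unique points $x^\pm=\pm e+O(\delta)$, smooth in $\delta$, with $\Phi_\tau(x^+,0)=(x^-,0)$. By time reversal $\Phi_\tau(x^-,0)=(x^+,0)$. We take $\tau_\delta=\tau$.

Near $(x^\pm,0)$ use the coordinates
\[
h=\cH^\delta(x,\xi)-\cU^\delta(x^\pm),\qquad z=((x-x^\pm)_\perp,\xi)\in e^\perp\times\R^d .
\]
The map $\Phi_\tau$ preserves $h$. Uniformly in $\delta$, it acts by
\begin{equation}\label{eq:step}
z\mapsto G^\pm_\delta z+O(|h|+|z|^2),\qquad G_\delta^\pm=G+O(\delta).
\end{equation}
The matrix $G$ reverses $\scpr\xi e$ and acts on the transversal pairs by the matrices of Lemma~\ref{lem:hill}. It preserves
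\[
\cN(y,\xi)=|\xi|^2/2+W(y),\qquad W(y)=\sum_j\frac{y_j^2}{2b(\lambda_j)^2}.
\]
Let $M_\delta=G^-_\delta G^+_\delta$. The next lemma is a version of Krein's strong stability argument~\cite{YS}.

\begin{lem}\label{lem:krein}
Uniformly in $j\ge0$ and small $\delta$, the matrices $M_\delta^j$ are bounded, change $\cN(z)$ by $O(\delta|z|^2)$, and change $\scpr\xi e$ by $O(\delta|z|)$.
\end{lem}
\begin{proof}
The matrix $M_\delta$ fixes the Hamiltonian vector field. It also preserves the restriction $\Omega_\delta$ of the symplectic form to the energy level.

Suppose the axis is nonresonant. Then $M_0=G^2$ has the simple eigenvalue $1$ and the nonreal pairs $e^{\pm2i\theta(\lambda)}$, which are distinct for distinct values $\lambda$ among the $\lambda_j$. Let $\Pi_*$ and $\Pi_\lambda$ be the real spectral projections of $M_\delta$ for the nearby eigenvalues. They are smooth in $\delta$, and $\Pi_*M_\delta=\Pi_*$. The quadratic forms
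\[
|\Pi_*z|^2\qquad\text{and}\qquad\Omega_\delta(\Pi_\lambda z,M_\delta\Pi_\lambda z)
\]
are invariant under $M_\delta$. At $\delta=0$ they equal $\scpr\xi e^2$ and $-b\sin2\theta\sum_{\lambda_j=\lambda}(\xi_j^2+y_j^2/b^2)$. So a fixed linear combination of them equals $\cN+O(\delta|z|^2)$. This gives the first two claims, and the third follows from $\Pi_*M_\delta^j=\Pi_*$.

If $\cU$ is even, then $x^-=-x^+$ by uniqueness, and $M_\delta=(-G^+_\delta)^2$. The matrix $-G^+_\delta$ comes from the symplectic map $-\Phi_\tau$, which fixes $(x^+,0)$ and commutes with the flow. The eigenvalues of $-G$ are $1$ and the pairs $-e^{\pm i\theta(\lambda)}$, which are always nonreal and distinct. So the same argument applies to $-G^+_\delta$.
\end{proof}

We now prove~\eqref{eq:goal} for the data~\eqref{eq:box}, with $y=(x-x^\pm)_\perp/\eps$ and $E_n=\eps^{-2}\cU^\delta(x^\pm)$. The two halves are treated alike, so let $q\in B^+$. Initially $|z_0|\le\eps\rho$ and $h=O(\eps^2\rho^2)$. Let $z_j$ be the coordinate after $j$ full periods. By~\eqref{eq:step}, the boundedness of $M_\delta^j$ and induction on $j\le n$,
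\[
z_j=O(\eps\rho),\qquad z_j-M_\delta^jz_0=O(j\eps^2\rho^2)=O(\eps\delta\rho^2).
\]
The induction closes because $\delta\rho\to0$. Apply Lemma~\ref{lem:krein}, and~\eqref{eq:step} once more. At time $(2n+1)\tau$ the orbit is within $O(\eps\rho)$ of $(x^-,0)$, and $\ppar$ and $\cE$ have changed by $O(\delta\rho^3)$. During the remaining time $\eps s/\omega$ the force is $\omega e+O(\delta\rho)$. This adds $s+O(\delta\rho)$ to $\ppar$, and changes $y$ and $p_\perp$ by $O(\delta\rho)$. Thus~\eqref{eq:goal} holds, with $Q\in B^-$.

\subsection*{Motion of one excited site}
Consider case (b). Let $e$ be the first coordinate vector and $q=(q_1,y)$, and write
\[
\cU=V(q_1)+q_1\scpr Jy+W(y),\qquad V=V_1,\quad J=(J_{1j})_{j>1}.
\]
Take the data~\eqref{eq:box} with $E_n=V(1/\delta)$. In this subsection $(x,\xi)=(\delta q_1,\eps p_1)$. This pair moves, in rescaled time, with the Hamiltonian
\[
\cK=\xi^2/2+V^\delta(x)+\gamma x,\qquad\gamma=\delta^{m-1}\scpr Jy .
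\]

First freeze $\gamma$, and work in a fixed thin annulus around the curve $\xi^2/2+V^0(x)=V^0(1)$. For small $\gamma$ and $\delta$ the orbits are closed. Their half-period $\tau(\cK,\gamma,\delta)$ is smooth, and it is even in $\gamma$ because $V$ is even. There is a smooth angle $\vartheta(x,\xi,\gamma,\delta)\in\R/2\mathbb Z$ which grows at the rate $1/\tau$ and equals $0$ and $1$ at the right and left turning points. Put $\tau_\delta=\tau(V^\delta(1),0,\delta)$ and $\omega=(V^0)'(1)$.

To control $y$ we use correctors, as in~\cite{HM}. Along the flow with $\gamma=0$, let $\Xi_1$ be the integral of $x$ from the right turning point. By symmetry it is periodic and odd in time, and it vanishes when $\xi=0$. So its integral $\Xi_2$ is periodic too, and both are smooth functions of $(x,\xi,\delta)$. Put
\[
X_1=\eps\delta^{-2}\Xi_1=O(1),\qquad X_2=\eps^2\delta^{-3}\Xi_2=O(\delta).
\]
Along the true motion, in the original time, $\dot X_1=q_1+O(|\gamma|/\delta)$ and $\dot X_2=X_1+O(|\gamma|)$. Since $\ddot y=-\nabla W-q_1J$, the function
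\[
I=\tfrac12|\dot y+X_1J|^2+W(y)+X_2\scpr J{\nabla W(y)}
\]
satisfies
\[
\dot I=(\dot X_1-q_1)\scpr{\dot y+X_1J}J+(\dot X_2-X_1)\scpr J{\nabla W}+X_2\scpr J{\nabla^2W\,\dot y}.
\]

Initially $I\le C\rho^m$. Fix a large $C_1$. As long as $|y|+|\dot y|\le C_1\rho^m$, conservation of $\cH$ gives
\begin{equation}\label{eq:K}
\cK=V^\delta(1)+O(\eps^2\rho^C),\qquad |\gamma|+|\dot\gamma|=O(\delta^{m-1}\rho^C)=O(\eps\delta\rho^C).
\end{equation}
For small $\iota$ and large $n$ the pair $(x,\xi)$ then stays in the annulus, and both $\dot I$ and the last term of $I$ are $O(\delta\rho^C)=o(1)$. This gives $|y|+|\dot y|\le C\rho^{m/2}$ with $C$ independent of $C_1$. Hence these bounds hold on all of $[0,t]$.

The angle obeys $\dot\vartheta=\delta/(\eps\tau)+\dot\gamma\,\partial_\gamma\vartheta$. By~\eqref{eq:K} and evenness in $\gamma$ we have $\tau=\tau_\delta+O(\eps^2\rho^C)$. So~\eqref{eq:res} yields
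\[
\vartheta(t)-\vartheta(0)=2n+1+\frac{\eps s}{\omega\tau_\delta}+O(\eps\delta\rho^C).
\]
When $\vartheta$ is within $O(\eps\rho^C)$ of an integer $j$, we have $\eps\ppar=\omega\tau_\delta(\vartheta-j)(1+O(\delta\rho^C))$. Used at both ends, this gives $Q\in B^\mp$ and the estimate of $\Ppar$ in~\eqref{eq:goal}. At both ends $\xi=O(\eps\rho^C)$, so $X_1=O(\eps\rho^C)$ and $I=\cE+O(\delta\rho^C)$. This gives the estimate of $\cE$.

\subsection*{Motion in a central field}
Consider case (c). Let $B^\pm=\{\frac12\le|x|\le\frac32,\ \pm q_1>0\}$, $\mathbf n=-q/|q|$, $E_n=V(1/\delta)$ and $v=\cU-E_n$. Let $\tau_\delta$ be the half-period of the rectilinear oscillation of amplitude $1$, and $\omega=(V^0)'(1)$.

Near the set $\{|x|=1,\xi=0\}$ the section $\scpr x\xi=0$ is transversal to the flow. Its return map is smooth and sends $(x,0)$ to $(-x,0)$. It preserves $|x|$ and $|\xi|$, by conservation of energy and angular momentum. The return time is smooth, and even in $\xi$ by reflection symmetry.

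Our orbit meets the section at the time $-\eps(\ppar+O(\delta\rho^C))/\omega$, with $|x|=1+O(\eps^2\rho^2)$ and $|\xi|=O(\eps\rho)$. Each return thus takes the time $\tau_\delta+O(\eps^2\rho^2)$ and sends $x$ to $-x+O(\eps\rho)$. After $2n+1$ returns, by~\eqref{eq:res}, the signed time left is $\eps(\ppar+s+O(\delta\rho^C))/\omega$. This gives the estimate of $\Ppar$, and also
\begin{equation}\label{eq:flip}
|Q|/|q|=1+O(\eps^2\rho^C),\qquad Q/|Q|=-q/|q|+O(\delta\rho^C).
\end{equation}
Since $\cE=|q\wedge p|^2/(2|q|^2)$, the rest of~\eqref{eq:goal} follows.

\subsection*{Proof of Theorem~\ref{thm:poly}}
\begin{proof}
In cases (a) and (b) we have $x_\perp\to0$ uniformly on $B$, so $\pm\partial_e\cU^\delta\ge c$ on $B^\pm$. Thus $(v,y)$ are coordinates on $B^\pm$ whose range contains $[-L,L]\times\{|y|\le\delta^{-1/2}\}$. On this set $x\to\pm e$ uniformly, so the Jacobian is asymptotically constant, with the same modulus for both signs. Up to a factor $1+o(1)$, the measure $\nu$ there is a multiple of $e^{-v-W(y)}dv\,dy$. This gives (T1). In case (c), polar coordinates give (T1).

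In all cases $Z_n$ is comparable to $e^{-E_n}$ times a power of $\delta$, so $Z_n\ge\exp(-C\delta^{-m})$. Also $\rho$ has uniformly Gaussian tails under $\mu$ conditioned on $q\in B$, $|v|\le L$. By~\eqref{eq:split}, \eqref{eq:goal} and conservation of $\cH$, we have $\Delta=O(\delta\rho^C)$ for $\rho\le\delta^{-\iota}$. So (T3) holds with $\eta_n=\delta_n$. In cases (a) and (b) the same tail bound gives (T2). In case (c), (T2) follows from~\eqref{eq:flip}, because $q/|q|$ is uniform on the sphere.

Lemma~\ref{lem:spec} now gives the spectrum. Lemma~\ref{lem:slow} gives $\fr_k\ge\exp(-C\delta_n^{-m}-Ck\delta_n^2)$, and we choose $n$ with $\delta_n\asymp k^{-1/(m+2)}$.
\end{proof}

\section{The Hamiltonian motion on the line}\label{sec:line}
From now on $\cU$ is regularly superquadratic. We write $u=\cU(q)$ and $E=u+p^2/2$. Let $r(E)>0$ be the turning point and $\tau(E)$ the half-period, and put
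\[
F(E)=\cU'(r(E)),\qquad\kappa=F/E,\qquad N=t/\tau,\qquad\Gamma=F\tau .
\]
The function $EF'/F=\ell(r(E))$ is nonnegative and bounded. So $F$ is nondecreasing, and $F$ and $\kappa$ vary by bounded factors on each interval $[E,2E]$. For $E\ge1$ we have $\kappa\ge c/E$.

\begin{lem}[Twist]\label{lem:twist}
As $E\to\infty$ we have $N'\asymp N/E$, $N\to\infty$, $N'\to0$, $\Gamma N'\asymp\kappa$ and $\Gamma'/\Gamma=O(1/E)$. For all $E$ we have $\Gamma\ge2\sqrt{2E}$.
\end{lem}
\begin{proof}
Differentiate
\[
\tau(E)=\sqrt{2E}\int_0^1\frac{dx}{F(Ex)\sqrt{1-x}} .
\]
This gives $EN'/N=\bar\ell(E)-\frac12$, where $\bar\ell$ is the time average of $\ell(|q|)$ over the orbit. The speed decreases with $|q|$, so the fraction of time spent in a fixed interval $[-R,R]$ is at most $R/r(E)\to0$. Hence $EN'/N\asymp1$ by~\eqref{eq:reg}. The speed is at most $\sqrt{2E}$, so $N=o(\sqrt E)$. The other asymptotic claims follow from these two. Finally, a force at most $F$ produces the speed $\sqrt{2E}$ in the time $\tau/2$.
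\end{proof}

\subsection*{The motion as a rotation}
Let $\sigma\in[-\tau/2,\tau/2)$ be the signed time since the nearest turning point. Put $\zeta=F(E)\sigma$ and $\ppar=-p\,\mathrm{sgn}\,q$. From $d\ppar/d\sigma=F(E-p^2/2)$ we get
\begin{equation}\label{eq:zeta}
|p|\le|\zeta|\ \text{ always},\qquad \zeta=\ppar\big(1+O(p^2/E)\big)\ \text{ if }p^2\le E .
\end{equation}
The motion $H$ acts by $\zeta\mapsto\zeta+S(E)$ modulo $\Gamma(E)$. Here $S=\Gamma\cdot(N-j)$, with $j$ an integer nearest to $N$, so that $|S|\le\Gamma/2$.

\begin{lem}[Small rotations are rare]\label{lem:rare}
For every $L$, all sufficiently large $u$ and all $a>0$, the set $\{|p|\le L:|S(u+p^2/2)|\le a\}$ has Lebesgue measure at most $C\sqrt{a/\kappa(u)}$.
\end{lem}
\begin{proof}
Since $N'\to0$, at most two integers $j$ occur for $E\in[u,u+L^2/2]$. By Lemma~\ref{lem:twist}, for each of them $|S|\le a$ confines $E$ to an interval of length $Ca/\kappa(u)$. Take the preimages under $p\mapsto u+p^2/2$.
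\end{proof}

\subsection*{Resonant energies}
Let $u_n\to\infty$ and $s\ge0$. By Lemma~\ref{lem:twist}, $N(2u_n)-N(u_n)\to\infty$. So for large $n$ there is an odd $j_n$ with $[j_n,j_n+1]\subset N([u_n,2u_n])$. As $\Gamma\to\infty$, the function $S_n=\Gamma\cdot(N-j_n)$ takes the value $s$ at some $E_n\in[u_n,2u_n]$. Put $\kappa_n=\kappa(E_n)\asymp\kappa(u_n)$. For $E\in[E_n/2,2E_n]$,
\begin{equation}\label{eq:Sn}
S_n(E)=\Gamma(E)\big(N(E)-N(E_n)\big)+s\frac{\Gamma(E)}{\Gamma(E_n)}=s+O(\kappa_n|E-E_n|).
\end{equation}

\begin{prop}\label{prop:trap}
If $\kappa(u_n)\to0$, then for every $s\ge0$ there is a trap with drift $s$, accuracy $\kappa(u_n)$, and $Z_n\ge e^{-Cu_n}$.
\end{prop}
\begin{proof}
Take $B^\pm=\{\pm q>0\}$, $\mathbf n=-\mathrm{sgn}\,q$ and $v=\cU-E_n$. Since $|dq|=dv/F(E_n+v)$, (T1) holds with $Z_n$ proportional to $e^{-E_n}/F(E_n)$.

Let $|v|\le L$ and $\rho=2+|p|\le\kappa_n^{-1/4}\le CE_n^{1/4}$. The motion consists of $j_n$ half-periods followed by the time $S_n(E)/F(E)$. By~\eqref{eq:zeta} and~\eqref{eq:Sn},
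\[
\zeta+S_n(E)=\ppar+s+O(\kappa_n\rho^3)=O(\rho)=o(\sqrt E).
\]
So this is the new value of $\zeta$, and $Q$ lies on the other side of the origin. Using~\eqref{eq:zeta} again, $\Ppar=\ppar+s+O(\kappa_n\rho^3)$. As $v(Q)-v(q)=(p^2-P^2)/2$, we get $\Delta=O(\kappa_n\rho^4)$. The Gaussian tail of $p$ now gives (T2) and (T3).
\end{proof}

With Lemma~\ref{lem:spec} this proves Theorem~\ref{thm:line}(1).

\section{The loss of norm under $\cT$}\label{sec:loss}
\subsection*{The tails}
We use a positive commutator, or virial, argument. It rests on a bounded function on the phase space which increases on average under $H$.

\begin{prop}\label{prop:hardy}
There is an interval $K=[-R,R]$ such that for all $\psi\in L^2(\nu)$
\[
\int w\psi^2\,d\nu\le C\cD(\psi)+C\int_K\psi^2\,dq .
\]
\end{prop}
\begin{proof}
Let $\beta=\min\{1,\kappa\}$, so that $w(q)=\beta(u)^2$. Let $\varsigma=\pm1$ be the sign of $S(E)$, with $\varsigma=1$ if $S=0$. Let $\tilde\zeta$ be the representative of $\varsigma\zeta$ modulo $\Gamma$ in $[-\Gamma/4,3\Gamma/4)$. Define
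\[
\Theta=\beta(E)\arctan\tilde\zeta,\qquad \mathfrak b(q)=\int(\Theta\circ H-\Theta)\,\fg\,dp .
\]
Then $|\Theta|\le2\beta(E)$ and $|\mathfrak b|\le4$.

Let $u$ be large. If $|p|\le c\sqrt u$, then $|\zeta|<\Gamma/4$ by~\eqref{eq:zeta} and Lemma~\ref{lem:twist}. As $|S|\le\Gamma/2$, the rotation does not cross the discontinuity of $\tilde\zeta$, and
\[
\Theta\circ H-\Theta=\beta(E)\big(\arctan(\tilde\zeta+|S|)-\arctan\tilde\zeta\big)\ge0 .
\]
For $|p|\le1$ this is at least $c\beta(u)\min\{1,|S|\}$. By Lemma~\ref{lem:rare}, $|S|\ge c\kappa(u)$ on at least half of $[-1,1]$. The momenta $|p|>c\sqrt u$ contribute $O(e^{-cu})$ to $\mathfrak b$, while $w\ge cu^{-2}$. Therefore $\mathfrak b\ge cw$ outside some interval $K$.

Next, $\beta(u+p^2/2)\le\beta(u)(1+p^2)^C$ for $u\ge1$, and $w\ge c$ for $u\le1$. So $\int\beta(E)^2\fg\,dp\le Cw(q)$ for all $q$. By the invariance of $\mu$ and of $E$, and the Cauchy--Schwarz inequality,
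\begin{align*}
\int\mathfrak b\,\psi^2\,d\nu&=\iint(\Theta\circ H)\,\big(\psi(q)^2-\psi(Q)^2\big)\,d\mu\\
&\le4\,\cD(\psi)^{1/2}\Big(\iint\beta(E)^2\psi(q)^2\,d\mu\Big)^{1/2}\le C\cD(\psi)^{1/2}\Big(\int w\psi^2\,d\nu\Big)^{1/2}.
\end{align*}
The left side is at least $c\int w\psi^2d\nu-C\int_K\psi^2dq$. Young's inequality finishes the proof.
\end{proof}

\subsection*{The center}
Here we need a uniform version of the coverage property of~\cite{GLN}.

\begin{lem}\label{lem:cover}
For every $K=[-R,R]$ there are $p_1<p_2$ such that $Q(q,[p_1,p_2])\supset K$ for all $q\in K$. Consequently $\cT\psi(q)\ge c\int_K\psi\,dQ$ for $q\in K$ and $\psi\ge0$.
\end{lem}
\begin{proof}
Choose $p_1>0$ with $r(p_1^2/2)>R$. For $p\ge p_1$ let $t_1\in[0,\tau]$ be the time of the first turning point. The function $(t-t_1)/\tau\in[N-1,N]$ is continuous in $p$ and tends to infinity, uniformly in $q\in K$. So it takes two consecutive integer values on a fixed interval $[p_1,p_2]$. At one of them $Q>R$, and at the other $Q<-R$. This gives the coverage. On $K\times[p_1,p_2]$ we have $\fg\ge c|\partial Q/\partial p|$, and the area formula gives the second claim.
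\end{proof}

\subsection*{Proof of Theorems~\ref{thm:rate} and~\ref{thm:line}(2)}
\begin{proof}
Take $K$ from Proposition~\ref{prop:hardy}. Neither side of~\eqref{eq:poinc} changes when a constant is added to $\phi$, so assume $\int_K\phi\,dq=0$. By Lemma~\ref{lem:cover},
\begin{align*}
D:=\|\phi\|^2-\|\cT\phi\|^2&=\iint(\phi(Q)-\cT\phi(q))^2\,d\mu\\
&\ge c\int_K\int_K(\phi(Q)-\cT\phi(q))^2\,dQ\,dq=2cR\int_K\psi^2\,dq,
\end{align*}
where $\psi=(\phi^2+(\cT\phi)^2)^{1/2}$. The triangle inequality in $\R^2$ gives
\[
(\psi(Q)-\psi(q))^2\le(\phi(Q)-\cT\phi(q))^2+(\cT\phi(Q)-\phi(q))^2 .
\]
By exchangeability, $\cD(\psi)\le2D$. Proposition~\ref{prop:hardy} now gives $\int w\phi^2d\nu\le\int w\psi^2d\nu\le CD$, which proves~\eqref{eq:poinc}. If $\kappa_*>0$, then $w\ge c$, and Theorem~\ref{thm:line}(2) follows.

For the rate we use the standard argument for weak Poincar\'e inequalities~\cite{RW}. Let $\cU\asymp|q|^\alpha$, $|\phi|\le1$ and $V_k=\Var_\nu(\cT^k\phi)$. By convexity $w\ge\min\{1,q^{-2}\}$. For $\cT^k\phi$ the infimum in~\eqref{eq:poinc} is attained at some $|a|\le1$. Hence for every large $R$
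\[
V_k\le CR^2(V_k-V_{k+1})+4\nu\{|q|>R\}.
\]
Iterating, $V_k\le e^{-ck/R^2}+Ce^{-cR^\alpha}$. Take $R=k^{1/(\alpha+2)}$.

Conversely, $\cU'(q)\le\cU(2q)/q$ for $q>0$, so $\kappa(u)\le Cu^{-1/\alpha}$ for large $u$. Apply Proposition~\ref{prop:trap} with $u_n=n^{\alpha/(\alpha+2)}$, and Lemma~\ref{lem:slow} with $n=k$. This gives $\fr_k\ge\exp(-Ck^{\alpha/(\alpha+2)})$.
\end{proof}

\section{The operator $\cT$ as a compact operator}\label{sec:compact}
For our potentials the map $p\mapsto Q$ has critical points, so the kernel formula of~\cite{GLN} is not available. We use a kernel only away from these points.

\begin{lem}\label{lem:local}
If $\cU$ is real-analytic, then $1_K\cT$ is compact for every $K=[-R,R]$.
\end{lem}
\begin{proof}
Define $\cT_\eta$ as $1_K\cT$ with the integration restricted to the open set $\{|p|<1/\eta,\ |\partial Q/\partial p|>\eta\}$. Let $\mathfrak e_\eta(q)$ be the Gaussian measure of the omitted momenta. By the Cauchy--Schwarz inequality, $\|1_K\cT-\cT_\eta\|^2\le\sup_K\mathfrak e_\eta$. The map $p\mapsto Q$ is analytic, and nonconstant by Lemma~\ref{lem:cover}. So $\mathfrak e_\eta\downarrow0$ pointwise as $\eta\downarrow0$. The functions $\mathfrak e_\eta$ are upper semicontinuous, and Dini's theorem makes the convergence uniform on $K$.

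The kernel of $\cT_\eta$ with respect to $dQ$ is the sum of $\fg(p)/|\partial Q/\partial p|$ over the admissible preimages $p$ of $Q$. These are uniformly separated, by Rolle's theorem and the local boundedness of $\partial^2Q/\partial p^2$. So the kernel is bounded and compactly supported, and $\cT_\eta$ is Hilbert--Schmidt.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:line}(3)}
\begin{proof}
Suppose $\kappa_*<\infty$. Choose $u_n\to\infty$ with $\kappa(u_n)$ bounded, and take the resonant energies $E_n$ for $s=0$. If $|\cU(q)-E_n|\le1$ and $|p|\le1$, then $|P|\le|\zeta|+|S_n(E)|\le C$ by~\eqref{eq:zeta} and~\eqref{eq:Sn}. Hence $|\cU(Q)-E_n|\le L$ for a fixed $L$. The sets $\{|\cU-E_n|\le1\}$ and $\{|\cU-E_n|\le L\}$ have comparable $\nu$-measures. So their normalized indicators $\phi_n,\psi_n$ satisfy $\scpr{\phi_n}{\cT\psi_n}\ge c$. Since $\psi_n\to0$ weakly, $\cT$ is not compact.

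Suppose $\kappa_*=\infty$ and $\cU$ is analytic. Let $\mathfrak a(q)=\int\sqrt{\fg(p)\fg(P)}\,dp\le\sqrt2$. Conservation of energy gives $\ff(q)\fg(p)=\sqrt{\ff(q)\ff(Q)}\sqrt{\fg(p)\fg(P)}$. By the Cauchy--Schwarz inequality and the involution $(q,p)\mapsto(Q,-P)$,
\[
\scpr\phi{\cT\psi}^2\le\int\mathfrak a\phi^2\,d\nu\int\mathfrak a\psi^2\,d\nu,\qquad\text{so}\qquad\|\cT-1_K\cT\|^2\le\sqrt2\sup_{q\notin K}\mathfrak a(q).
\]
If $|p|,|P|\le L$ and $u$ is large, then $|S|\le4L$ by~\eqref{eq:zeta}. By Lemma~\ref{lem:rare}, the measure of such $p$ tends to $0$ as $|q|\to\infty$. The other momenta contribute at most $Ce^{-L^2/4}$ to $\mathfrak a$. As $L$ is arbitrary, $\mathfrak a(q)\to0$. By Lemma~\ref{lem:local}, $\cT$ is a norm limit of compact operators.
\end{proof}

\end{document}
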